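# Guarding the Benjamini–Hochberg procedure against bursts under arbitrary Gaussian correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With correlated test statistics, the Benjamini–Hochberg (BH) procedure can produce bursts, in which the false discovery proportion (FDP) far exceeds the nominal level $q$. We ask whether the test statistics alone can rule out a burst. We observe one Gaussian vector with unit variances, arbitrary fixed means and an arbitrary unknown correlation matrix, and test which means are zero. We give a finite-sample upper confidence bound for the correlation among the true nulls. It yields a guarded BH procedure for which $\mathbb E(\mathrm{FDP}-q)_+\to0$ as the number of tests grows, uniformly over all means and correlation matrices. This procedure misses only a vanishing fraction of the tests that BH rejects, relative to the number of tests, when the mean squared correlation decays polynomially and the effect sizes have tails $O(\exp(-c|\mu|^p))$ with $p>2$. The exponent is sharp. For $p=2$ no procedure has both properties, because a one-factor model can imitate independent data exactly.

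## 1. Introduction

The BH procedure controls the false discovery rate (FDR), the mean of the FDP, under independence (Benjamini and Hochberg, 1995) and under positive regression dependence (Benjamini and Yekutieli, 2001). For general Gaussian correlations it need not do so (Dobriban, 2026), and its worst FDR is not bounded by any fixed multiple of $q$ (Lei, 2026).

Even a controlled mean says little about one data set. Kluger and Owen (2024), building on Delattre and Roquain (2016), prove a conditional central limit theorem (CLT) that identifies two regimes. With short-range dependence the FDP concentrates. With a common factor its limit depends on the unobserved value of that factor, and BH can be bursty. They suggest estimating the correlation structure to learn which regime applies. We ask whether an investigator who holds only the $m$ test statistics can find this out.

Existing approaches are of three kinds. The first uses outside knowledge of the dependence, such as a known covariance matrix or replicated measurements (Friguet, Kloareg and Causeur, 2009; Fan, Han and Gu, 2012; Delattre and Roquain, 2015).

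The second protects against the worst case. Examples are the procedures of Lehmann and Romano (2005) and the bound $\Pr(\mathrm{FDP}\ge x)\le Cq/x$ that Wei (2026) proves for BH under any Gaussian correlation. The resulting thresholds are proportional to the permitted exceedance probability. When that probability is small, they lose most of the discoveries that BH makes among effects of bounded size.

The third reads the dependence from the histogram of the statistics, and is closest to this paper. Efron (2007) uses the center of the histogram. Schwartzman (2010) argues that correlation and signal distort it in different ways. Sun and Stephens (2018) build a method on that observation, and Sun (2026) uses it to estimate the realized FDP of BH. These methods rest on a model for the realized null distribution, or on effects that are drawn independently of the noise. They carry no guarantee when the effects are aligned with the correlations, as they are in Dobriban's example.

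We place no restriction on the means or the correlations, and make the following contributions.

1. A confidence bound for the root mean square correlation among the nulls, computed from one vector of statistics and valid for every $m$.
2. A guarded BH procedure that is asymptotically free of bursts, uniformly over all means and correlation matrices.
3. A proof that the guard costs no power asymptotically under weak dependence, if the effect sizes have tail exponent $p>2$. This covers all bounded effects. In the short-range model of Kluger and Owen, the guarded procedure obeys their CLT.
4. A proof that no procedure can achieve both 2 and 3 for any $p\le2$.

To qualify these points, we assume joint normality, known variances and point nulls. Points 2 to 4 are asymptotic. For bounded effects and weak dependence, the confidence bound shrinks like a power of $1/\log m$. We show that this scale cannot be improved, but we do not find the best power.

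The main proof reduces the problem to a line with the localization lemma of Lovász and Simonovits (1993), and then applies the Remez inequality. That combination is known from work on dimension-free inequalities for polynomials (Carbery and Wright, 2001; Nazarov, Sodin and Volberg, 2003). The additional step here uses the positivity of an empirical moment generating function to remove most of the loss in the Remez inequality. On the imaginary axis, our statistic is the rescaled empirical characteristic function used by Jin (2008). The counterexample in point 4 uses superoscillation (Berry, 1994).

The paper is organized as follows. Section 2 gives the setup and Section 3 states the theorems. Section 4 treats short-range dependence, Section 5 treats factor models, and Section 6 is a discussion. The longer proofs are in the supplement.

## 2. Setup and definitions

### 2.1 The Gaussian model with fixed means

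We observe $X\sim\mathcal N(\mu,\Gamma)$ once. The vector $\mu\in\mathbb R^m$ and the correlation matrix $\Gamma$ are unknown and may change with $m$, and $\Gamma$ may be singular. The set of nulls is $\mathcal H_0=\{j:\mu_j=0\}$. We write $\pi_0=|\mathcal H_0|/m$ and $m_1=m-|\mathcal H_0|$. Two-group mixture models are covered by conditioning on the means.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The $p$-values are either all $P_j=\bar\Phi(X_j)$ or all $P_j=2\bar\Phi(|X_j|)$. The letter $i$ denotes $\sqrt{-1}$. The letters $c$ and $C$ denote positive constants, which are absolute unless they arise from the conditions below.

We measure dependence by
$$\bar\rho^{\,2}=\frac1{m^2}\sum_{j,k}\Gamma_{jk}^2,\qquad \bar\rho_0^{\,2}=\frac1{m^2}\sum_{j,k\in\mathcal H_0}\Gamma_{jk}^2 .$$
The realized distortion of the null distribution is
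$$D=\sup_x\Big|\frac1m\sum_{j\in\mathcal H_0}I\{X_j\le x\}-\pi_0\Phi(x)\Big|.$$

### 2.2 The BH procedure and bursts

A procedure makes $R$ rejections, of which $V$ are false and $S=R-V$ are true. Its FDP is $V/\max(R,1)$. Fix $q\in(0,1)$. BH rejects the $R_{\rm BH}$ smallest $p$-values, where $R_{\rm BH}$ is the largest $k$ with $P_{(k)}\le qk/m$, or zero if there is none. Equivalently, it rejects all $P_j\le qR_{\rm BH}/m$.

**Definition 2.1.** A sequence of procedures is *burst-free* if $\sup_{\mu,\Gamma}\mathbb E(\mathrm{FDP}-q)_+\to0$ as $m\to\infty$.

A burst-free procedure has $\mathrm{FDR}\le q+o(1)$, and $\Pr(\mathrm{FDP}>q+\epsilon)\to0$ for each $\epsilon>0$. Both statements hold uniformly in $\mu$ and $\Gamma$.

### 2.3 The check and the guarded procedure

For complex $z$ and $T\ge3$, define
$$M(z)=\frac1m\sum_{j=1}^m e^{zX_j-z^2/2},\qquad \hat B_T=\max_{1\le|z|\le T}\frac{\log|M(z)|}{|z|}.$$
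Since $\mathbb EM(z)=m^{-1}\sum_je^{z\mu_j}$, the statistic $\hat B_T$ measures the size of the largest effects when $M$ is close to its mean. Correlation tends to inflate it. For nulls with common correlation $\rho$, the modulus $|M(it)|$ tends to $e^{\rho t^2/2}$, so $\hat B_T$ is at least about $\rho T/2$.

Set
$$T_m=(\log m)^{1/3},\qquad B_m=\frac{T_m}{(\log T_m)^{20}},\qquad \delta_m=\frac1{\log T_m},\qquad \beta_m=\frac1{\log(1/\delta_m)}.$$
We say that *the check passes* if $\hat B_{T_m}<B_m$.

We also need a conservative fallback. The function $\chi(u)=u\{2+\log(1/u)\}^2/2$ increases on $(0,1]$ and satisfies $\int_0^1du/\chi(u)=1$. The *fallback* rejects the $k$ smallest $p$-values, for the largest $k$ with $\chi(P_{(k)})\le\beta_mk/m$. It is an instance of the e-BH procedure of Wang and Ramdas (2022).

**Definition 2.2.** *Guarded BH* returns the BH rejections if the check passes and $R_{\rm BH}\ge\delta_mm$. Otherwise it returns the rejections of the fallback.

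For the finitely many $m$ with $T_m<16$ or $B_m<1$, we let it reject nothing, and we ignore those $m$ below.

### 2.4 Conditions

The following conditions concern power only. Validity requires neither of them.

**Condition 1 (weak dependence).** $\bar\rho=O(m^{-c})$ for some $c>0$.

**Condition 2 (tail exponent $p$).** For some $s>0$, $\ \sup_m m^{-1}\sum_j\exp(|\mu_j/s|^p)<\infty$.

**Notes about Conditions 1 and 2.** Condition 1 allows banded matrices, blocks of size $m^{1-c}$, and correlations that decay like any negative power of $|j-k|$. Bounded means satisfy Condition 2 for every $p$. Means drawn from a Gaussian distribution satisfy it for $p\le2$ only. Guarded BH does not use the values of $c$, $s$ or $p$.

## 3. Statement of the theorems

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $m$, $\mu$ and $\Gamma$, all $T\ge3$ and all $B\ge1$,*
$$\bar\rho_0\,\Pr(\hat B_T<B)\le C\Big(\frac{B\log^2T}{T}\Big)^{1/3}.\tag{1}$$
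*Consequently, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\bar\rho_0\le\frac C\alpha\Big(\frac{\max(\hat B_T,1)\log^2T}{T}\Big)^{1/3}.\tag{2}$$

*Proof.* See Sections S.2.1 and S.2.2. ∎

In outline, we first show that if $\hat B_T$ is small with any appreciable probability, then $\mathbb E|M(it)|^2$ is small. This expectation is an explicit sum over pairs of tests. Averaging a related sum over $t$ isolates the pairs with equal means, which include all pairs of nulls.

**Remark 1.** The theorem would be false with $\bar\rho$ in place of $\bar\rho_0$. Suppose that every noise term equals one standard normal variable $W$, and that the $\mu_j$ are independent standard normal draws. The data then look like independent statistics with common mean $W$.

**Corollary 3.1.** *In the setting of Theorem 3.1,*
$$\mathbb E\big[D\,I\{\hat B_T<B\}\big]\le C\Big(\frac{B\log^2T}{T}\Big)^{1/9}.$$
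*The same bound holds with $|V_{\rm BH}-\pi_0qR_{\rm BH}|/m$ in place of $D$.*

*Proof.* We may assume that $\mathcal H_0$ is not empty. For nulls $j$ and $k$, the covariance of $I\{X_j\le x\}$ and $I\{X_k\le x\}$ is at most $|\Gamma_{jk}|/4$ in absolute value. The quantity inside the supremum defining $D$ therefore has second moment at most $\bar\rho_0/4$.

Evaluate it at the points $\Phi^{-1}(k/n)$ and use monotonicity between them. With $n=\lceil\bar\rho_0^{-1/3}\rceil$ this gives
$$(\mathbb ED^2)^{1/2}\le\tfrac12\sqrt{n\bar\rho_0}+1/n\le2\bar\rho_0^{1/3}.$$
By Cauchy–Schwarz, $\mathbb E[D\,I\{\hat B_T<B\}]\le2\{\bar\rho_0\Pr(\hat B_T<B)\}^{1/3}$, and (1) applies.

Finally, the BH rejection region consists of at most two half-lines, with null probability $qR_{\rm BH}/m$. Hence $|V_{\rm BH}-\pi_0qR_{\rm BH}|\le2mD$. ∎

**Theorem 3.2.** *Guarded BH has the following properties.*

*(a) For all $\mu$ and $\Gamma$, $\ \mathbb E(\mathrm{FDP}-q)_+\le\beta_m+C\delta_m$. In particular it is burst-free.*

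*(b) Suppose that Condition 1 holds and that Condition 2 holds for some $p>2$. Then the check passes with probability tending to one. Hence, with probability tending to one, either the procedure equals BH or $R_{\rm BH}<\delta_mm$.*

*(c) Suppose that the assumptions of (b) hold, or merely that $m_1\le\delta_mm$. Then for every $\gamma<1$,*
$$\frac{(S_{\rm BH}-S)_+}{\max(m_1,1)}\,I\{\mathrm{FDP}_{\rm BH}\le\gamma\}\xrightarrow{p}0 .$$

*Proof.* See Section S.2.3. ∎

Part (c) covers sparse nonnulls. It says that the guard loses a vanishing fraction of the nonnulls, except possibly on data sets where nearly all BH discoveries are false.

The next theorem shows that the tail condition cannot be relaxed to $p=2$, even if we ask for only a fixed fraction of the BH discoveries.

**Theorem 3.3.** *Fix $\kappa>0$. Consider any sequence of procedures, possibly randomized, such that $(\kappa R_{\rm BH}-R)_+/m\xrightarrow{p}0$ whenever $\Gamma=I$ and Condition 2 holds with $p=2$. Then for every $\gamma<1$,*
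$$\liminf_{m\to\infty}\ \sup_{\mu,\Gamma}\Pr(\mathrm{FDP}>\gamma)>0 .$$
*This remains true if $\Gamma$ is restricted to one-factor models with loadings in $[0,3/4]$.*

*Proof.* See Section S.3. ∎

**Corollary 3.2.** *Fix $p>0$. There is a burst-free procedure that misses only $o_p(m)$ of the BH rejections whenever Conditions 1 and 2 hold, if and only if $p>2$.*

*Proof.* For $p>2$ use Theorem 3.2. For $p\le2$, Condition 2 with exponent 2 implies Condition 2 with exponent $p$. Theorem 3.3 then applies with $\kappa=1$ and any $\gamma\in(q,1)$. ∎

## 4. Consequences under short-range dependence

In the two-group model of Kluger and Owen (2024), the means independently equal $\mu_A>0$ with probability $\pi_1\in(0,1)$ and are zero otherwise. The $p$-values are one-sided. Their Corollary 4.1 is a CLT for $\sqrt m\{\mathrm{FDP}_{\rm BH}-(1-\pi_1)q\}$ when there is no factor and the noise is strongly mixing.

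**Corollary 4.1.** *Under the assumptions of that CLT, guarded BH equals BH with probability tending to one. Its FDP therefore satisfies the same CLT, with the same variance.*

*Proof.* Their mixing coefficients $\alpha(d)$ are summable. The indicators that the $j$th and $k$th noise terms are positive have covariance $\arcsin(\Gamma_{jk})/(2\pi)$. Thus $|\Gamma_{jk}|\le2\pi\alpha(|j-k|)$ for $j\ne k$, and $\bar\rho^{\,2}=O(1/m)$. The means are bounded, so Theorem 3.2(b) applies conditionally on them.

Choose $x$ with $\bar\Phi(x)<q\pi_1\bar\Phi(x-\mu_A)$. By the law of large numbers, BH rejects every $X_j>x$ with probability tending to one. Hence $\Pr(R_{\rm BH}\ge\delta_mm)\to1$. ∎

We next consider how small a confidence bound for $\bar\rho_0$ can be.

**Proposition 4.1.** *(a) Suppose that the means are bounded and Condition 1 holds. For $T=c'\sqrt{\log m}$ with $c'$ small enough, and for fixed $\alpha$, the bound (2) is $O_p\{(\log m)^{-1/6}(\log\log m)^{2/3}\}$.*

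*(b) Let $U$ be any statistic with $\Pr(\bar\rho_0\le U)\ge3/4$ for all $\mu$ and $\Gamma$. For every large $m$ there is an $a\in[-1,1]$ such that, when $\Gamma=I$ and all means equal $a$,*
$$\Pr\{U\ge\tfrac14(\log m)^{-1/2}\}\ge\tfrac12 .$$

*Proof.* Part (a) is proved in Section S.2.3. For (b), let $h=(\log m)^{-1/2}$ and draw the $\mu_j$ independently from the lattice $h\mathbb Z$, with weights proportional to $e^{-\mu^2}$. Put $X_j=\mu_j+(W+\varepsilon_j)/\sqrt2$, where $W$ and the $\varepsilon_j$ are independent standard normals.

The null fraction is $(1+o_p(1))h/\sqrt\pi$, and $\bar\rho_0\ge\pi_0/2$. Therefore $\Pr(U\ge h/4)\ge3/4-o(1)$.

The density of $\mu_j+\varepsilon_j/\sqrt2$ is proportional to $e^{-x^2/2}\sum_{n\in\mathbb Z}e^{-2(nh-x/2)^2}$. By Poisson summation, it equals $\varphi(x)\{1+O(m^{-4})\}$ uniformly in $x$. Given $W$, the law of $X$ is thus within $O(m^{-3})$ in total variation of independent statistics with common mean $W/\sqrt2$. The claim follows because $\Pr(|W|>\sqrt2)<0.16$. ∎

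## 5. Detecting burstiness in a factor model

The check detects a factor that loads on the nulls, however the effects are arranged.

**Corollary 5.1.** *Let $\Gamma=LL^{\mathsf T}+\Sigma$, where $L$ has rows $L_j\in\mathbb R^k$ and $\Sigma$ is any covariance matrix. Suppose that $\lambda=m^{-1}\sum_{j\in\mathcal H_0}\|L_j\|^2$ is positive. Then for every $\mu$, $T\ge3$ and $B\ge1$,*
$$\Pr(\hat B_T<B)\le\frac{C\sqrt k}{\lambda}\Big(\frac{B\log^2T}{T}\Big)^{1/3}.$$

*Proof.* The null block of $\Gamma$ dominates a positive semidefinite matrix of rank at most $k$ and trace $m\lambda$. Hence $\bar\rho_0\ge\lambda/\sqrt k$, and (1) applies. ∎

When the check fails, guarded BH becomes conservative. In the equicorrelated two-group model, this cannot be avoided.

**Proposition 5.1.** *Let $X_j=\mu_AH_j+\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_j$, with $\rho\in(0,1)$ fixed and $H_j\sim\mathrm{Bern}(\pi_1)$. Here $W$ and the $\varepsilon_j$ are standard normal, $\mu_A$ is drawn from any fixed density, and all these variables are independent. Then every burst-free procedure has $\Pr(R>0)\to0$.*

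*Proof.* Let $f_m(a_0,a_1)$ be the probability of a rejection when $X_j=a_{H_j}+\sqrt{1-\rho}\,\varepsilon_j$. If $a_0$ and $a_1$ are independent $\mathcal N(0,\rho)$ variables, then given the $H_j$ this is a global null model. In that model $\mathrm{FDP}=I\{R>0\}$, so $\mathbb Ef_m(a_0,a_1)\to0$.

The law of $(\sqrt\rho W,\sqrt\rho W+\mu_A)$ is absolutely continuous with respect to that of $(a_0,a_1)$. Since $0\le f_m\le1$, the claim follows. ∎

## 6. Discussion

In the two-group model with a common effect size, the two regimes of Kluger and Owen can be told apart from the test statistics alone. Under short-range dependence the guard leaves BH unchanged. Under a factor with nonvanishing loadings the check fails. No arrangement of means and correlations defeats the guard, apart from events of vanishing probability.

The results also show where outside information about $\Gamma$ is needed. It is needed to make safe discoveries in the model of Proposition 5.1. It is also needed to keep the power of BH over all effect distributions with Gaussian tails.

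Three limitations remain. First, our tuning sequences were chosen for short proofs, and they do not give a usable calibration at realistic $m$. Second, the best exponent in Proposition 4.1 is only known to lie between $1/6$ and $1/2$. Third, the burst probability in Theorem 3.3 does not decrease with $m$, but our construction makes it very small. The best power at a fixed exceedance probability, such as $0.05$, is not determined here.

---

# Supplement: Proofs of Theorems 3.1, 3.2 and 3.3

## S.1 Background for the proofs

**Theorem S.1.1 (Lovász and Simonovits, 1993).** *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals. Then there are points $a,b\in\mathbb R^m$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*
$$\int_0^1\ell(u)^{m-1}f_k\{(1-u)a+ub\}\,du>0,\qquad k=1,2.$$

Call a density $f$ on $\mathbb R$ *strongly log-concave* if $f(w)e^{w^2/2}$ is log-concave. This property is preserved by translation.

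**Lemma S.1.1.** *Let $W$ have a strongly log-concave density and standard deviation $\sigma$. Then for all $u>0$:*

*(i) the density is at most $1/\sigma$, and $\Pr(|W-\mathbb EW|>\sigma u)\le6e^{-u}$;*

*(ii) $\sigma\le1$, and $\Pr(|W-\mathbb EW|>u)\le2e^{-u^2/2}$.*

Part (i) holds for all log-concave densities (Lovász and Vempala, 2007, Section 5). Part (ii) is Gaussian concentration for strongly log-concave measures (Ledoux, 2001).

The next lemma states the classical inequalities of Remez and Bernstein; see Borwein and Erdélyi (1995).

**Lemma S.1.2.** *Let $f$ be a real polynomial of degree at most $n$, and let $E\subset[-a,a]$ have Lebesgue measure $|E|>0$. Then*
$$\max_{[-a,a]}|f|\le\Big(\frac{8a}{|E|}\Big)^n\sup_E|f|,\qquad \max_{w\in\mathbb C,\ |w|\le a}|f(w)|\le(1+\sqrt2)^n\max_{[-a,a]}|f|.$$

We also use a form of the two-constants theorem.

**Lemma S.1.3.** *Let $f$ be entire, and let $K>0$ and $B,H\ge0$. Suppose that $|f(x)|\le Ke^{B|x|}$ for real $|x|\le r$, and that $|f(z)|\le Ke^H$ for $|z|\le r$. Then for $0<|z|\le r$,*
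$$\log|f(z)|\le\log K+\frac{2H|z|}{r}+B|z|\Big(1+2\log\frac r{|z|}\Big).$$

*Proof.* By symmetry and continuity, we may take $z$ inside the upper half-disc of radius $r$. Let $\zeta$ be the point at which Brownian motion started at $z$ leaves this half-disc.

In a half-disc of radius $u\ge|z|$, the arc has harmonic measure at most $(4/\pi)\arctan(|z|/u)$ from $z$. Hence $\Pr(|\zeta|\ge u)\le2|z|/u$, and $\mathbb E|\zeta|\le|z|+2|z|\log(r/|z|)$. Subharmonicity gives
$$\log|f(z)|\le\log K+H\Pr(|\zeta|=r)+B\,\mathbb E|\zeta|. \qquad ∎$$

## S.2 Proofs of Theorems 3.1 and 3.2

### S.2.1 A second moment bound

Fix $T\ge3$, $B\ge1$ and $\alpha\in(0,1)$. For a sufficiently large absolute constant $C_0\ge220$, put
$$\Lambda=C_0\,\alpha^{-3/2}\log T,\qquad r=\frac{\alpha^{3/2}T}{220},\qquad h(t)=\Lambda t\Big(B+\frac{t^2}T\Big).$$
We first treat data that move along a line.

**Lemma S.2.1.** *Let $Y_j\in\mathbb R$ and $l_j\in[-1,1]$ be fixed, and define*
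$$M(z,w)=\frac1m\sum_je^{z(Y_j+l_jw)-z^2/2}.$$
*Let $A$ be the set of real $w$ such that $|M(z,w)|\le e^{B\max(1,|z|)}$ for all $|z|\le T$. Let $W$ have a strongly log-concave density, with $\Pr(W\in A)\ge\alpha$. Then*
$$\mathbb E|M(it,W)|^2\le e^{h(t)}\qquad\text{for }\ \alpha^{-1/2}\le t\le r .$$

*Proof.* We use three steps.

**Extending the bound to complex $w$.** Let $\sigma$ be the standard deviation of $W$, and let $b=\sigma\sqrt{2/\alpha}$. By Chebyshev's inequality, the set $E=A\cap[\mathbb EW-b,\mathbb EW+b]$ has probability at least $\alpha/2$. Lemma S.1.1(i) then gives $|E|\ge\alpha\sigma/2$.

After translating $w$ and changing the $Y_j$ accordingly, we may assume that $0\in E$. Then $|\mathbb EW|\le b$ and $E\subset[-2b,2b]$.

Write $M(z,w)=\sum_nz^np_n(w)$. Each $p_n$ is a real polynomial of degree at most $n$. Cauchy's estimate gives $|p_n|\le e^{BT}T^{-n}$ on $E$. Since
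$$(1+\sqrt2)\,\frac{16b}{|E|}\le110\,\alpha^{-3/2}=\frac T{2r},$$
Lemma S.1.2 gives $|p_n(w)|\le e^{BT}(2r)^{-n}$ for complex $|w|\le2b$. Thus $|M(z,w)|\le2e^{BT}$ when $|z|\le r$ and $|w|\le2b$.

The coefficient of $w^n$ in $M(z,w)$ is $z^nf_n(z)/n!$, where
$$f_n(z)=\frac1m\sum_jl_j^ne^{zY_j-z^2/2}.$$
Apply Cauchy's estimate in $w$ for $|z|=r$, and then the maximum principle in $z$. This gives
$$\frac{|f_n(z)|}{n!}\le\frac{2e^{BT}}{(2br)^{n}},\qquad|z|\le r.\tag{S1}$$

**Discarding extreme values of $W$.** Call a real $w$ *moderate* if $|w-\mathbb EW|\le\min(2t,\sigma t^2)$. By Lemma S.1.1, $W$ fails to be moderate with probability at most $8e^{-t^2}$. Since $|M(it,w)|^2\le e^{t^2}$ for every real $w$, such values contribute at most 8 to the expectation.

We have $t\ge1$ and $\sigma\le b\le\sqrt2\,t$. So every moderate $w$ satisfies
$$|w|\le4t\qquad\text{and}\qquad|w|\le2bt^2.\tag{S2}$$

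**Using positivity on the real axis.** Fix a moderate $w$. Let $N=\lceil12t^2\rceil\le13t^2$ and
$$g(l)=\sum_{n<N}\frac{(itwl)^n}{n!}.$$
For $l\in[-1,1]$, Taylor's theorem and (S2) give
$$|g(l)-e^{itwl}|\le\frac{(4t^2)^N}{N!}\le(e/3)^{N}\le e^{-t^2}.\tag{S3}$$
Consider the entire function
$$f(z)=\frac1m\sum_jg(l_j)e^{zY_j-z^2/2}=\sum_{n<N}(itw)^n\frac{f_n(z)}{n!}.$$
By (S3), $|f(it)-M(it,w)|\le1$ and $|g(l_j)|\le2$. The exponentials are positive for real $z$, and $0\in A$. Hence
$$|f(x)|\le2M(x,0)\le2e^Be^{B|x|}\qquad\text{for real }|x|\le r.$$
By (S2), $t|w|/(2br)\le t^3/r\le T^2$. So (S1) gives
$$|f(z)|\le2e^{BT}T^{2N}\le2\exp(BT+26t^2\log T)\qquad\text{for }|z|\le r.$$
Lemma S.1.3 with $K=2e^B$ now yields
$$\log|f(it)|\le\log2+B+\frac{2t}{r}\big(BT+26t^2\log T\big)+Bt(1+2\log T).$$
The right side is at most $C\alpha^{-3/2}\,t(B+t^2/T)\log T$. Adding the contribution of the extreme values and taking $C_0$ large proves the lemma. ∎

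**Proposition S.2.1.** *If $\Pr(\hat B_T<B)>\alpha$, then $\mathbb E|M(it)|^2\le e^{h(t)}$ for $\alpha^{-1/2}\le t\le r$.*

*Proof.* Write $X_j=\mu_j+v_j^{\mathsf T}\xi$, with unit vectors $v_j$ and $\xi\sim\mathcal N(0,I_m)$. Let $\phi_m$ be the density of $\xi$. The set $\mathcal A=\{\xi:\hat B_T<B\}$ is open. On it, the maximum principle gives $|M(z)|\le e^{B\max(1,|z|)}$ for all $|z|\le T$.

Suppose that the conclusion fails for some $t$. Then the functions
$$(I_{\mathcal A}-\alpha)\,\phi_m\qquad\text{and}\qquad\big(|M(it)|^2-e^{h(t)}\big)\,\phi_m$$
satisfy the assumptions of Theorem S.1.1. We obtain a probability measure on a segment, with density proportional to $\ell^{m-1}\phi_m$. Under it, $\mathcal A$ has probability above $\alpha$ and $|M(it)|^2$ has mean above $e^{h(t)}$.

If the segment is a single point, that point lies in $\mathcal A$. There $|M(it)|^2\le e^{2Bt}\le e^{h(t)}$, a contradiction.

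Otherwise, parametrize the segment by arc length $w$. The density is strongly log-concave, and $X_j=Y_j+l_jw$ with $|l_j|\le1$. This contradicts Lemma S.2.1. ∎

### S.2.2 Proof of Theorem 3.1

We may assume that $\Pr(\hat B_T<B)>0$. Take $\alpha$ to be half of this probability, and put $\eta=\Lambda^2B/T$. Since
$$\eta^{1/3}=C_0^{2/3}\,\alpha^{-1}\Big(\frac{B\log^2T}{T}\Big)^{1/3},$$
it suffices for (1) to prove $\bar\rho_0^{\,2}\le82\,\eta^{2/3}$. This is trivial if $\eta\ge1$, so assume $\eta<1$.

For real $t$ and complex $\zeta$, define
$$K_t(\zeta)=\frac1{m^2}\sum_{j,k}e^{it(\mu_j-\mu_k)}e^{\zeta\Gamma_{jk}},\qquad \psi(t)=K_t''(0)=\frac1{m^2}\sum_{j,k}\Gamma_{jk}^2\cos\{t(\mu_j-\mu_k)\}.$$
Entrywise powers of $\Gamma$ are positive semidefinite, so all Taylor coefficients of $K_t$ are nonnegative. In particular $0\le\psi\le1$. A Gaussian calculation gives $K_t(t^2)=\mathbb E|M(it)|^2$.

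Let $\Lambda B\le t\le T/\Lambda$. This range is contained in that of Proposition S.2.1. Therefore $|K_t(\zeta)|\le e^{h(t)}$ for $|\zeta|\le t^2$. Also $|K_t|\le1$ on the imaginary axis.

Apply Lemma S.1.3 to $z\mapsto K_t(iz)$, with constant 1 and no growth on the real axis. It gives
$$|K_t(\zeta)|\le\exp\{2h(t)|\zeta|/t^2\},\qquad|\zeta|\le t^2.$$
Since $h(t)\ge1$, we may use Cauchy's estimate on the circle $|\zeta|=t^2/h(t)$. The result is
$$\psi(t)\le2e^2\,\frac{h(t)^2}{t^4}\le30\Lambda^2\Big(\frac{B^2}{t^2}+\frac{t^2}{T^2}\Big).\tag{S4}$$

Now let $U=\eta^{1/3}T/\Lambda$, so that $U\le T/\Lambda$ and $\Lambda B/U=\eta^{2/3}$. The Fejér kernel
$$x\mapsto\frac2U\int_0^U\Big(1-\frac tU\Big)\cos(tx)\,dt$$
is nonnegative and equals 1 at $x=0$. Hence
$$\bar\rho_0^{\,2}\le\frac2U\int_0^U\Big(1-\frac tU\Big)\psi(t)\,dt\le\frac{62\Lambda B}{U}+\frac{20\Lambda^2U^2}{T^2}=82\,\eta^{2/3}.$$
Here we used $\psi\le1$ for $t<\Lambda B$ and (S4) for larger $t$. This proves (1).

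For (2), let $B_*$ solve $C(B_*\log^2T/T)^{1/3}=\alpha\bar\rho_0$, where $\alpha$ is now the level in the theorem. The bound (2) fails only if $\max(\hat B_T,1)<B_*$. That event is empty if $B_*\le1$. Otherwise it has probability at most $\alpha$ by (1). ∎

### S.2.3 Proofs of Theorem 3.2 and Proposition 4.1(a)

**Part (a).** If the fallback makes $k$ rejections, each rejected $j$ satisfies $1/k\le\beta_m/\{m\chi(P_j)\}$. Its FDP is therefore at most $(\beta_m/m)\sum_{j\in\mathcal H_0}1/\chi(P_j)$. This has mean at most $\beta_m$.

When guarded BH returns the BH rejections, $R_{\rm BH}\ge\delta_mm$ and so $(\mathrm{FDP}-q)_+\le2D/\delta_m$. Our tuning gives $(B_m\log^2T_m/T_m)^{1/9}=\delta_m^2$. By Corollary 3.1, this case contributes at most $C\delta_m$.

**Part (b).** Let $p'=p/(p-1)$, so that $p'<2$. For $x\ge0$, Young's inequality gives $x|\mu_j|\le|\mu_j/s|^p+(sx)^{p'}$. Condition 2 then implies
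$$\frac1m\sum_je^{x|\mu_j|}\le C\exp\{(sx)^{p'}\}.\tag{S5}$$
We also have $|e^{x\rho}-1|\le|\rho|e^x$ for $|\rho|\le1$. By Cauchy–Schwarz,
$$\mathbb E|M(z)-\mathbb EM(z)|^2=\frac1{m^2}\sum_{j,k}e^{z\mu_j+\bar z\mu_k}\big(e^{|z|^2\Gamma_{jk}}-1\big)\le\bar\rho\,e^{|z|^2}\,\frac1m\sum_je^{2|z||\mu_j|}.$$
On the circle $|z|=2T$, this is at most $\bar\rho\,e^{CT^2}$. Cauchy's integral formula gives
$$\mathbb E\max_{|z|\le T}|M(z)-\mathbb EM(z)|\le2\big(\bar\rho\,e^{CT^2}\big)^{1/2}.\tag{S6}$$
Under Condition 1, the right side tends to zero for $T=T_m$. Together with (S5), this shows that $\hat B_{T_m}\le CT_m^{p'-1}$ with probability tending to one. Since $p'-1<1$, this bound is eventually smaller than $B_m$.

The right side of (S6) also tends to zero for $T=c'\sqrt{\log m}$ with $c'$ small. If all $|\mu_j|\le s$, then $|\mathbb EM(z)|\le e^{s|z|}$, and so $\hat B_T\le s+\log2$ with probability tending to one. This proves Proposition 4.1(a).

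**Part (c).** Fix $\epsilon\in(0,1)$ and assume $m_1\ge1$. Let $\mathcal E$ be the event that all of the following hold:

- $S_{\rm BH}-S>\epsilon m_1$;
- $\mathrm{FDP}_{\rm BH}\le\gamma$;
- the check passes or $m_1\le\delta_mm$.

By part (b), it suffices to show that $\Pr(\mathcal E)\to0$.

On $\mathcal E$ the procedure uses the fallback. If the check passes, this forces $\epsilon m_1<R_{\rm BH}<\delta_mm$. So $\mathcal E$ is empty unless $u_0=m_1/m$ satisfies $u_0\le\delta_m/\epsilon$, which we now assume. Put
$$u_-=\frac{u_0}{\log^4(1/u_0)},\qquad u_+=\frac{u_0}{1-\gamma},$$
and let $N$ count the nonnull $p$-values in $(u_-,u_+]$. On $\mathcal E$ we have $R_{\rm BH}\le m_1/(1-\gamma)$, so BH rejects no $p$-value above $u_+$.

Suppose that $\mathcal E$ holds and $N\le\epsilon m_1/2$. Then the number $k$ of $p$-values at most $u_-$ exceeds $\epsilon m_1/2$. For large $m$,
$$\chi(u_-)\le\frac{Cu_0}{\log^2(1/u_0)}\le\frac{\beta_m\epsilon u_0}2\le\frac{\beta_mk}m .$$
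The fallback therefore rejects all $k$ of them. This gives $S_{\rm BH}-S\le N$, a contradiction. Hence $\Pr(\mathcal E)\le2\,\mathbb EN/(\epsilon m_1)$.

For $x,y\ge0$ we have $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$. So the values of $X_j$ with $P_j\in(u_-,u_+]$ form at most two intervals, each of length at most
$$\frac{\log(u_+/u_-)}{\bar\Phi^{-1}(u_+)}=o(1).$$
Each $X_j$ has density at most 1. Thus $\mathbb EN=o(m_1)$, which completes the proof. ∎

## S.3 The factor model for Theorem 3.3

Let $(\mu_j,L_j)$ be independent and identically distributed pairs, and put
$$X_j=\mu_j+L_jW+\sqrt{1-L_j^2}\,\varepsilon_j.\tag{S7}$$
Here $W$ and the $\varepsilon_j$ are independent standard normals, independent of the pairs.

In the construction, half of the nulls have a small loading $r$. For $W$ near $1/r$ they resemble signals of size 1, except that their conditional variance is too small. A small fraction of nonnulls with large loadings hides this deficit exactly.

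**Proposition S.3.1.** *Let $\epsilon\in(0,1/2)$. There are an $r>0$ and a law for $(\mu_j,L_j)$, with $0\le L_j\le3/4$ and $\Pr(\mu_j\ne0)=\epsilon$, such that the following holds for every $u\in[0,1]$. Given $W=1/r+u$, the $X_j$ are independent with law $\nu_u*\mathcal N(0,1)$. Here $\nu_u$ is a probability measure satisfying*
$$\nu_u([1,2])\ge\tfrac14,\qquad\int e^{a^2/4}\,d\nu_u(a)<\infty.$$

*Proof.* We use three steps.

**An extrapolation kernel.** Let $\lambda$ be the uniform distribution on $J=[1/2,3/4]$, and let $Q_0,Q_1,\dots$ be its orthonormal polynomials. These are rescaled Legendre polynomials, and $|Q_k|\le\sqrt{2k+1}\,10^k$ on $[0,1]$.

For $r\in(0,1)$, put $\kappa_n(L)=\sum_{k<n}Q_k(r)Q_k(L)$. Then $|\kappa_n|\le A^n$ on $J$, for an absolute constant $A\ge1$. Also $\int\kappa_nf\,d\lambda=f(r)$ for every polynomial $f$ of degree less than $n$. Subtracting a Taylor polynomial shows that, for all complex $v$,
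$$\Big|e^{vr}-\int\kappa_n(L)e^{vL}\,d\lambda(L)\Big|\le\frac{2A^n|v|^ne^{|v|}}{n!}.\tag{S8}$$

Let $\theta=1/(32A)$, and assume $r^2\le\theta/2$. For complex $t$, define
$$\omega(t,L)=e^{-\theta t^2}\sum_{n\ge0}\frac{(\theta t^2)^n}{n!}\kappa_n(L),\qquad\Delta_u(t)=e^{itru}-\int\omega(t,L)e^{itLu}\,d\lambda(L).$$
Both are entire in $t$. The bound on $\kappa_n$ gives $|\omega(t,L)|\le e^{|t|^2/16}$. The weights $e^{-\theta t^2}(\theta t^2)^n/n!$ sum to one, so (S8) gives
$$|\Delta_u(t)|\le2|e^{-\theta t^2}|\,e^{|t|}\sum_n\frac{(|t|^3/32)^n}{(n!)^2}\le2|e^{-\theta t^2}|\exp\big(|t|+|t|^{3/2}\big).$$

**Two small signed densities.** Define
$$\hat d(t,L)=(e^{r^2t^2/2}-1)\,e^{-L^2t^2/2}\,\omega(t,L),\qquad\hat g_u(t)=(e^{r^2t^2/2}-1)\,\Delta_u(t).$$
We have $|e^{r^2t^2/2}-1|\le r^2|t|^2e^{\theta|t|^2/4}$. For $t=x+iy$, it follows that, uniformly in $L\in J$ and $u\in[0,1]$,
$$|\hat d(t,L)|\le Cr^2e^{-x^2/32+y^2/2},\qquad|\hat g_u(t)|\le Cr^2e^{-\theta x^2/2+y^2/8}.$$

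Let $d(s,L)$ and $g_u(s)$ be the inverse Fourier transforms, with the convention $\hat f(t)=\int e^{its}f(s)\,ds$. They are real, because replacing a real $t$ by $-t$ conjugates both transforms. Move the inversion contours to $y=-s$ and $y=-4s$ respectively. This gives
$$|d(s,L)|\le Cr^2\varphi(s),\qquad|g_u(s)|\le Cr^2e^{-2s^2}.\tag{S9}$$
Moreover $\int d(s,L)\,ds=\hat d(0,L)=0$.

Let $b_u$ be the density of the mixture $\int\mathcal N(Lu,1-L^2)\,d\lambda(L)$. Its components have means in $[0,3/4]$ and variances in $[7/16,3/4]$. Hence
$$ce^{-2s^2}\le b_u(s)\le Ce^{-s^2/2}.$$
Put $\tau=(1-\epsilon)/2$. By (S9), we can fix $r$ so small that $\epsilon\varphi-\tau d\ge0$ and $\epsilon b_u+\tau g_u\ge0$ for all $L$ and $u$.

**The law of the pairs.** Give mass $\tau$ to $(\mu,L)=(0,0)$ and mass $\tau$ to $(0,r)$. For the remaining mass $\epsilon$, set $\mu=1-L/r+s$, where $(s,L)$ is distributed according to the measure
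$$\{\epsilon\varphi(s)-\tau d(s,L)\}\,ds\,d\lambda(L).$$

Given $W=1/r+u$, the conditional means of the three types are $0$, $1+ru$ and $1+s+Lu$. The $X_j$ are conditionally independent, and $e^{t^2/2}$ times their conditional characteristic function is
$$\tau+e^{it}\Big\{\tau e^{itru+r^2t^2/2}+\epsilon\hat b_u(t)-\tau(e^{r^2t^2/2}-1)\int\omega(t,L)e^{itLu}\,d\lambda(L)\Big\}.$$
By the definition of $\hat g_u$, this equals
$$\tau+e^{it}\big\{\tau e^{itru}+\epsilon\hat b_u(t)+\tau\hat g_u(t)\big\}.$$
That is the characteristic function of the measure $\nu_u$ with masses $\tau$ at $0$ and at $1+ru$, and with the nonnegative density $a\mapsto(\epsilon b_u+\tau g_u)(a-1)$. Setting $t=0$ shows that its total mass is one. The two stated properties follow from $\tau\ge1/4$ and the tail bounds above. ∎

**Proof of Theorem 3.3.** Choose $x>0$ such that $c_q=\bar\Phi(x-1)/8$ satisfies $2\bar\Phi(x)\le qc_q$. Choose $\epsilon\in(0,1/2)$ with $4\epsilon<(1-\gamma)\kappa c_q$, and take the model of Proposition S.3.1.

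Fix $u\in[0,1]$, and let the $X_j$ be independent with law $\nu_u*\mathcal N(0,1)$. Then $\Pr(X_j>x)\ge2c_q$. With probability tending to one, at least $c_qm$ of the $p$-values are therefore at most $qc_q$, and so $R_{\rm BH}\ge c_qm$.

These data can be generated with $\Gamma=I$ and with means drawn independently from $\nu_u$. By the strong law of large numbers, such means almost surely satisfy Condition 2 with $p=s=2$. The assumption on the procedure and dominated convergence now give
$$\Pr(R\ge\kappa c_qm/2)\to1.$$

The procedure sees only $X$, so the same limit holds in model (S7) given $W=1/r+u$. In that model there are at most $2\epsilon m$ nonnulls, with probability tending to one. On the intersection of these two events,
$$\mathrm{FDP}\ge1-\frac{4\epsilon}{\kappa c_q}>\gamma.$$
Integrating over $u$ gives
$$\liminf_{m\to\infty}\Pr(\mathrm{FDP}>\gamma)\ge\Phi(1/r+1)-\Phi(1/r)>0 .$$
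The probability on the left is an average over the pairs $(\mu_j,L_j)$. For each $m$, some fixed choice of means and loadings therefore gives a probability at least as large. ∎
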